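# Network Chaining and Tight Regret Rates for Bandit Problems with Smooth Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems in which the rewards form a process whose increments are controlled by a metric, and the agent evaluates each realization at two actions. We determine the optimal regret, up to universal constants, for every compact subset of a Hilbert space and every horizon. The regret is governed by the cost of the cheapest electrical network on the actions whose effective resistances are all at most one. In particular, regret $O(\sqrt T)$ is achievable exactly when all processes with the prescribed mean-square increments have uniformly bounded expected oscillation. Metric entropy does not determine the rate. The Euclidean square and the Brownian interval have covering numbers of the same order, but their regrets are $\Theta(\sqrt{T\log T})$ and $\Theta(\sqrt T\log T)$.

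## 1 Introduction

In a bandit problem, an agent repeatedly selects actions and learns about an unknown environment from the rewards it receives. Often nearby actions have similar random fluctuations as well as similar means, for instance when two designs are simulated with the same seed. Evaluating two nearby actions on one realization then cancels most of the noise. We ask how the geometry of the action set determines the value of this cancellation.

Building on [2, 3], Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [1] approached this question by chaining. They considered rewards that form a subgaussian process on a metric space, and a variant of Thompson Sampling that collects two rewards between updates. Their bound involves a chain-link information ratio, which they evaluate for linear rewards. That evaluation gives the difference of two nearby rewards a small variance, so it presupposes that the two steps share one realization. We make this feedback model explicit and drop linearity.

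One-point feedback on metric spaces is treated in [4], and two-point feedback with convex losses in [5, 6]. Coupled evaluations also underlie multilevel Monte Carlo [9]. Algorithmic chaining under partial feedback was developed in [7]. The closest work is that of Eldowa and Gaillard [8] on non-convex contextual problems with two-point feedback. For Lipschitz policies, they obtain $O(\sqrt T\log^{3/2}T)$ when the action and context dimensions add up to two, and $O(T^{1-1/n})$ when they add up to $n>2$. To our knowledge, no characterization up to constants was known for general action spaces.

We give one for stochastic rewards. The optimal regret is of order
$$\inf_{\delta>0}\Big\{\delta T+\sqrt{T\Lambda_\delta}\Big\},$$
where $\Lambda_\delta$ is the largest *network cost* of a $\delta$-separated set of actions. The constants depend on neither the space, its dimension, nor the horizon.

The network cost is an optimal design value of the kind used in [10]. A standard use of such a design loses a factor $\sqrt{\log(\text{number of actions})}$ to a union bound. Gaussian widths [11] still lose this factor on unrelated arms, where it is removed by arguments specific to that case [12, 13]. We remove it on every space, using two ideas.

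1. Posterior error bounds are unaffected by data-dependent selection [14]. The agent therefore needs to repeat only the measurements that its posterior distrusts.
2. Every optimal network admits a chain for which all the repetitions at a given level cost no more than a constant times the network itself.

Section 2 describes the model. Section 3 develops the network cost, the chain and the estimator. Section 4 proves the main theorem, Section 5 derives explicit rates, and Section 6 discusses what remains open. The supporting proofs are in the appendices.

## 2 Problem setup

An environment $\theta$ specifies the law of a process $\{R(a)\}_{a\in\mathcal A}$, with mean $f(a)=f_\theta(a)$. In round $t\in\{1,\dots,T\}$, an independent copy $R_t$ is drawn. Using its history and private randomness, the agent selects two actions $A_t,B_t$ and observes $R_t(A_t)$ and $R_t(B_t)$.

**Assumption 1 (Action set).** The set $\mathcal A$ is a compact subset of a Hilbert space, with induced metric $\rho$ and diameter $D>0$.

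The canonical metric $\|R(a)-R(b)\|_{L^2}$ of any square-integrable process is induced by a Hilbert space, so this is the natural class of metrics.

**Definition 1 (Smooth rewards).** An environment is *smooth* if, for all $a,b\in\mathcal A$,
$$\mathbb E\big[(R(a)-R(b))^2\big]\le\rho(a,b)^2\qquad\text{and}\qquad \mathbb E[R(a)^2]\le D^2 .$$

The first condition makes $f$ 1-Lipschitz. The second is used only in a minimax argument, where any finite bound would do. Our lower bound uses Gaussian rewards. The main theorem therefore also holds, with other constants, if the first condition is replaced by subgaussian tails at scale $\rho(a,b)$, as in [1].

### 2.1 Bayesian and minimax regret

**Definition 2 (Regret).** The regret of a policy $\varphi$ in the environment $\theta$ is
$$\mathrm{REG}_T(\varphi,\theta)=\mathbb E\sum_{t=1}^T\Big(\max_{\mathcal A}f-\frac{f(A_t)+f(B_t)}2\Big).$$
The *worst-case Bayesian regret* and the *minimax regret* are
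$$\mathsf B_T=\sup_{\mathbb P_\Theta}\inf_\varphi\mathbb E\,\mathrm{REG}_T(\varphi,\Theta),\qquad \mathsf V_T=\inf_\varphi\sup_\theta\mathrm{REG}_T(\varphi,\theta),$$
where all environments are smooth. Clearly $\mathsf B_T\le\mathsf V_T$.

### 2.2 Notation

The letter $C$ denotes a universal constant that may change between lines. A set is *$\delta$-separated* if distinct points are at distance at least $\delta$. Balls $B(a,s)$ are closed. We write $\operatorname{osc}g=\max g-\min g$ and $\nu(g)=\sum_a\nu(a)g(a)$, and $\mathbf 1_a$ is the unit mass at $a$. Finally, $\|X\|_{p|H}=\mathbb E[|X|^p\mid H]^{1/p}$.

## 3 Network cost and chaining technique

### 3.1 The network cost

A *network* on a finite set $S\subseteq\mathcal A$ assigns a conductance $\kappa_{ab}\ge0$ to each unordered pair of distinct points. Its energy form is
$$\mathcal E(g,h)=\sum_{\{a,b\}}\kappa_{ab}\,(g(a)-g(b))(h(a)-h(b)).$$
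All effective resistances are at most one exactly when $(\operatorname{osc}g)^2\le\mathcal E(g,g)$ for every $g$.

**Definition 3 (Network cost).** Let
$$\Lambda(S)=\min\Big\{\sum_{\{a,b\}}\kappa_{ab}\,\rho(a,b)^2\;:\;(\operatorname{osc}g)^2\le\mathcal E(g,g)\text{ for all }g:S\to\mathbb R\Big\},$$
with value zero on singletons. Let $\Lambda_\delta$ be the supremum of $\Lambda(S)$ over the $\delta$-separated sets $S\subseteq\mathcal A$.

Thus $\Lambda(S)$ is the value of a semidefinite program. Call a process $X$ *admissible* if $\mathbb E(X_a-X_b)^2\le\rho(a,b)^2$ for all $a,b$. Lemma 1 in Appendix A gives the dual description
$$\sqrt{\Lambda(S)}=\sup\big\{\mathbb E[\operatorname{osc}X]: X\text{ admissible on }S\big\}.\tag{1}$$

Given an optimal network, we equip signed measures of total mass zero with the Hilbert norm
$$\|\alpha\|_*=\sup\{\alpha(g):\mathcal E(g,g)\le1\}.$$

This norm controls estimation error. Let $h$ satisfy $\mathcal E(h,\cdot)=\alpha$, and play the pair $\{a,b\}$ with probability $q_{ab}=\kappa_{ab}\rho(a,b)^2/\Lambda(S)$. Then
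$$\frac{\kappa_{ab}\,(h(a)-h(b))\,(R(a)-R(b))}{q_{ab}}\tag{2}$$
has mean $\mathcal E(h,f)=\alpha(f)$ and second moment at most $\Lambda(S)\|\alpha\|_*^2$.

### 3.2 Existence of a chain with cheap repairs

For a finite set $Q$ and a finitely supported probability measure $\nu$, define
$$w(Q,\nu)=\Lambda(Q)+\max\{\rho(a,b)^2:a\in Q,\ b\in\operatorname{supp}\nu\}.$$
This is the cost of measuring the actions in $Q$ against the reference $\nu$. In a rooted tree, $p(v)$ denotes the parent of $v$, and the *cell* $Q_v$ is the set of leaves at or below $v$.

**Proposition 1.** *Let $V\subseteq\mathcal A$ be finite and equipped with an optimal network, and let $o\in V$. There is a finite rooted tree with leaf set $V$, carrying a probability measure $\nu_v$ on $V$ and a number $\tau_v\in[0,1]$ at each vertex, such that:*

*(i) $\nu_{\rm root}=\mathbf 1_o$, $\tau_{\rm root}=0$, and $\nu_a=\mathbf 1_a$ at every leaf $a$.*

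*(ii) $\|\nu_v-\nu_u\|_*^2\le\tau_v-\tau_u$ whenever $u$ is an ancestor of $v$.*

*(iii) For a universal constant $C_0\ge1$ and every $t\in(0,1]$,*
$$\sum_{v:\ \tau_{p(v)}<t\le\tau_v}w(Q_v,\nu_{p(v)})\le C_0\,\Lambda(V).$$

The proof is in Appendix B.1. Property (ii) makes variances add along the chain, whereas ordinary chaining adds standard deviations. Property (iii) bounds the cost of measuring everything below level $t$ again.

### 3.3 Audited estimation

Fix a prior, an $\eta$-separated set $S$, and a point $o\in S$. For each nonempty $V\subseteq S$, fix a point $o_V\in V$, an optimal network and a tree from Proposition 1.

A *task* is a triple $J=(V,\nu,\sigma)$, where $\nu$ is a probability measure on $S$ and $0<\sigma\le\eta$. Its purpose is to estimate $f(a)-\nu(f)$ for $a\in V$, to accuracy $\sigma$. Write $w_J=w(V,\nu)$ and $\sigma_J=\sigma$. If $w_J=0$, the task returns zero and does nothing else. Otherwise $w_J\ge\eta^2\ge\sigma^2$, and we proceed as follows.

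**Ranks and links.** The root has rank $0$. Any other vertex with $\tau_v>\tau_{p(v)}$ has as its rank the least $i\ge1$ such that $(\tau_{p(v)},\tau_v]$ contains a multiple of $2^{1-i}$. The remaining vertices are unranked and satisfy $\nu_v=\nu_{p(v)}$.

If $v$ has rank $i\ge1$, let $v^-$ be its nearest ancestor of smaller rank, and define its *link* as $\alpha_v=\nu_v-\nu_{v^-}$. For the root, set $\nu_{p(\rm root)}=\nu$ and $\alpha_{\rm root}=\mathbf 1_{o_V}-\nu$. Proposition 1 gives three facts.

- **(R1)** Each root-to-leaf path has at most $2^i$ vertices of rank $i$, and $\sum_{v\text{ of rank }i}w(Q_v,\nu_{p(v)})\le C_02^iw_J$.
- **(R2)** If $v$ has rank $i\ge1$, then $\|\alpha_v\|_*^2\le2^{2-i}$. Indeed, $(\tau_{v^-},\tau_v]$ contains no multiple of $2^{2-i}$.
- **(R3)** For each vertex $u$, the measure $\nu_u-\nu$ is a sum of links on the path to $u$, at most one of each rank. To see this, start at the last ranked vertex of the path and iterate $v\mapsto v^-$.

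The *repair* of a vertex $v$ of rank $i$ is the task
$$J_v=\big(Q_v,\ \nu_{p(v)},\ 4^{-i-1}\sigma\big).$$

**Running a task.** Let $n=\lceil Mw_J/\sigma^2\rceil$, where $M$ is a large universal constant. Collect 65 independent batches, each consisting of:

- $n$ rounds with the pair $(o_V,B)$, where $B\sim\nu$. The average reward difference estimates $\alpha_{\rm root}(f)$.
- If $|V|\ge2$, another $n$ rounds with pairs drawn from the network of $V$. The averages of (2) estimate the other links.

Let $\hat\alpha_v$ be the median of the 65 estimates of $\alpha_v(f)$, and let $\xi_v=\hat\alpha_v-\alpha_v(f)$. Summing the $\hat\alpha_v$ according to (R3) gives an estimate $F_J(u)$ of $\nu_u(f)-\nu(f)$. Set $F_J(p(\mathrm{root}))=0$.

> **Algorithm 1: Audited estimation**
>
> 1. Put the task $J_0=(S,\mathbf 1_o,\eta)$ in a queue.
> 2. Remove and run the first task in the queue. Let $H$ be the resulting history.
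> 3. Inspect every unflagged ranked vertex $v$ of every task $J$ run so far. If $v$ has rank $i$ and $\|\xi_v\|_{4|H}>2^{-i/4}\sigma_J/20$, flag $v$ permanently and append $J_v$ to the queue.
> 4. If the queue is nonempty, return to step 2.
> 5. For each task $J$ that was run and each of its actions $a$, let $\hat f_J(a)=F_J(a)$ if the path to $a$ has no flag. Otherwise let $\hat f_J(a)=F_J(p(v))+\hat f_{J_v}(a)$, where $v$ is the flagged vertex of the path closest to the root.
> 6. Return $\hat f=\hat f_{J_0}$.

**Proposition 2.** *For every prior, Algorithm 1 stops almost surely. Let $H$ be its final history, and let $e(a)=\hat f(a)-f(a)+f(o)$. Then:*

*(i) $\max_{a\in S}\|e(a)\|_{4|H}\le\eta$ almost surely.*

*(ii) $\max_{a\in S}\|e(a)\|_{4|\Theta}\le\eta$ almost surely.*

*(iii) For every function $\Delta(a,\theta)\ge0$, the expected sum of $\Delta(a,\Theta)$ over all plays is at most*
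$$C\,\Lambda(S)\,\eta^{-2}\max_{a\in S}\|\Delta(a,\Theta)\|_2 .$$

The proof is in Appendix B.2. Part (i) controls the error at any action chosen from the data. Part (ii) controls it at any action chosen by the environment, such as the optimal one. Neither involves the number of actions.

## 4 Main result

**Theorem 1 (Tight regret for smooth rewards).** *Under Assumption 1, let*
$$\Phi_T=\inf_{\delta>0}\Big\{\delta T+\sqrt{T\Lambda_\delta}\Big\}.$$
*There is a universal constant $C$ such that, for every $T\ge1$,*
$$\frac{\Phi_T}{384}\ \le\ \mathsf B_T\ \le\ \mathsf V_T\ \le\ C\,\Phi_T .$$

**Proof.**

*Step 1: a policy for every prior.* Fix $\delta>0$. We construct a policy with Bayesian regret at most
$$C(\delta T+\Lambda_\delta/\delta).\tag{3}$$

Set $\varepsilon_\ell=2^\ell\delta$ and $\eta_\ell=2^{-\ell/3}\varepsilon_\ell$. Let $L\ge0$ be the least integer with $\varepsilon_L\ge D$, and let $\mathcal A_L$ be a maximal $\delta$-separated subset of $\mathcal A$.

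For $\ell=L,\dots,0$, phase $\ell$ proceeds as follows. Take a maximal $\varepsilon_\ell$-separated set $S_\ell\subseteq\mathcal A_\ell$ and a nearest-point map $\pi:\mathcal A_\ell\to S_\ell$. Run Algorithm 1 on $S_\ell$ with accuracy $\eta_\ell$, using the current posterior as its prior. Then keep
$$\mathcal A_{\ell-1}=\big\{a\in\mathcal A_\ell:\hat f(\pi(a))\ge\max\hat f-3\varepsilon_\ell\big\}.$$
After phase $0$, play one action of $\mathcal A_{-1}$ forever; call this phase $-1$. The policy consists of the first $T$ rounds of this procedure.

Let $H_\ell$ be the history at the start of phase $\ell$, and define
$$m_\ell=\max_{\mathcal A_\ell}f,\qquad G_\ell=\max_{a\in\mathcal A_\ell}\|m_\ell-f(a)\|_{2|H_\ell}.$$
In phase $\ell$, let $s^\star$ be the image under $\pi$ of a maximizer of $f$ on $\mathcal A_\ell$, and let $\hat s$ maximize $\hat f$. Given $H_\ell$, the point $s^\star$ is a function of $\Theta$. Proposition 2 therefore gives $\|e(s^\star)\|_4\le\eta_\ell$ and $\|e(\hat s)\|_4\le\eta_\ell$.

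Every $a\in\mathcal A_{\ell-1}$ satisfies
$$0\le m_{\ell-1}-f(a)\le5\varepsilon_\ell+e(\pi(a))-e(s^\star).$$
By Proposition 2(i), $G_{\ell-1}\le6\varepsilon_\ell+\|e(s^\star)\|_{2|H_{\ell-1}}$. Together with $G_L\le D$, this gives
$$\mathbb E\,G_\ell\le14\,\varepsilon_\ell\qquad(-1\le\ell\le L).\tag{4}$$

Next, let $Z=e(\hat s)-e(s^\star)$. If $m_{\ell-1}<m_\ell$, then $\hat f(\hat s)>\hat f(s^\star)+3\varepsilon_\ell$. Since $\hat s\in\mathcal A_{\ell-1}$, this implies $Z>2\varepsilon_\ell+m_\ell-m_{\ell-1}$. Hence
$$\mathbb E[m_\ell-m_{\ell-1}]\le\frac{\mathbb E Z^4}{(2\varepsilon_\ell)^3}\le\frac{2\eta_\ell^4}{\varepsilon_\ell^3}=2\delta\,2^{-\ell/3}.\tag{5}$$

An action $a$ played in phase $\ell$ has gap at most $\delta+(m_L-m_{-1})+(m_\ell-f(a))$, and all three terms are nonnegative. Apply Proposition 2(iii) to the last term, conditionally on $H_\ell$. The Bayesian regret is at most
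$$\delta T+T\,\mathbb E[m_L-m_{-1}]+T\,\mathbb E G_{-1}+C\Lambda_\delta\sum_{\ell=0}^L\frac{\mathbb E G_\ell}{\eta_\ell^2}.$$
Since $\varepsilon_\ell/\eta_\ell^2=2^{-\ell/3}/\delta$, the bounds (4) and (5) prove (3).

*Step 2: removing the prior.* We use minimax duality, as in [20]. Restrict play to the finite set $\mathcal A_L$. Clip each reward to $[-D^2/\delta,D^2/\delta]$ and round it toward zero to a multiple of $\delta$. This changes each mean by at most $2\delta$, and gives increments of $L^2$ norm at most $\rho(a,b)+2\delta\le3\rho(a,b)$ for $a\ne b$.

Step 1 uses only the increment condition, so it applies to the modified rewards divided by three. These take finitely many values, so there are finitely many deterministic $T$-round policies. The minimax theorem gives one mixture of them that satisfies (3), with a larger constant, in every smooth environment.

For any $\delta_0>0$, choosing $\delta=\max\{\delta_0,\sqrt{\Lambda_{\delta_0}/T}\}$ bounds (3) by $C(\delta_0T+\sqrt{T\Lambda_{\delta_0}})$. Thus $\mathsf V_T\le C\Phi_T$.

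*Step 3: a hard prior.* Set $\delta=\Phi_T/(3T)$. By the definition of $\Phi_T$, we have $\Lambda_\delta\ge4T\delta^2$. Choose a $\delta$-separated set $S$ with $\Lambda:=\Lambda(S)\ge T\delta^2$. Put $N=|S|$ and fix $o\in S$.

Take the random function $g$ of Lemma 1(a). After subtracting $g(o)$ and changing sign where necessary, we have $g(o)=0$ and $g(I)\ge1/2$ at some random $I\in S$. Define
$$\pi_s=\mathbb P(I=s),\qquad S'=\{s:\pi_s\ge1/(2N)\},\qquad g_s=\mathbb E[g\mid I=s]\quad(s\in S').$$
Then $\pi(S')\ge1/2$. By Jensen's inequality,
$$\sum_{s\in S'}\pi_s\,(g_s(a)-g_s(b))^2\le\rho(a,b)^2/\Lambda.\tag{6}$$

Kirszbraun's theorem (Appendix A) extends the functions $g_s$ to $\mathcal A$ while preserving (6). Truncating them to $[0,1/2]$ also preserves (6). By (6) and Lemma 1(d), each $g_s$ has Lipschitz constant at most $\sqrt{2N/\Lambda}\le2/\delta$.

Draw $s$ from $\pi(\cdot\mid S')$, and let $f=\pm\delta g_s/16$ with an independent uniform sign. Then $f$ is $\frac18$-Lipschitz, $f(o)=0$, and $\operatorname{osc}f=h:=\delta/32$. Moreover,
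$$\mathbb E\max f=\frac h2,\qquad\mathbb E(f(a)-f(b))^2\le\frac{\rho(a,b)^2}{128\,T}.\tag{7}$$

Let $W$ be an isonormal Gaussian process on the Hilbert space, and let $W_0$ be an independent standard normal variable. The rewards
$$R(a)=f(a)+\tfrac12\big(W(a-o)+D\,W_0\big)$$
are smooth.

*Step 4: the information bound.* Let $P_f$ be the law of the history of a given policy, and let $P_0$ be its law when $f=0$. For a pair $a\ne b$, write $d=(f(a)-f(b))/\rho(a,b)$.

The mean vector $(f(a),f(b))$ is produced by shifting $W$ by $u=2d\,(a-b)/\rho(a,b)$ and $W_0$ by $u_0=(2f(a)-\langle u,a-o\rangle)/D$. By data processing, the divergence contributed by this round is at most
$$\tfrac12\big(\|u\|^2+u_0^2\big)\le6d^2+4f(a)^2/D^2 .$$
The same holds for $a=b$ with $d=0$. By (7), the prior average of this quantity is at most $10/(128T)$ for every pair.

Since $P_0$ does not depend on $f$, the chain rule gives $\mathbb E\,D_{\rm KL}(P_0\|P_f)\le10/128$. Pinsker's inequality then gives $\mathbb E\,\mathrm{TV}(P_0,P_f)\le1/4$.

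Under $P_0$, the prior average of $f(A_t)$ and of $f(B_t)$ is zero, by symmetry of the sign. Under $P_f$, it is therefore at most $h/4$. The Bayesian regret is at least $Th/4=\Phi_T/384$. ∎

## 5 Applications to metric action spaces

The first consequence is an exact criterion for the rate $\sqrt T$. Let $\mathcal S(\mathcal A)\in(0,\infty]$ be the supremum of $\mathbb E[\operatorname{osc}X]$ over admissible processes on finite subsets of $\mathcal A$. This is the quantity studied in the theory of sample boundedness under increment conditions [18, 19].

**Corollary 1 (Square-root regret).** *We have*
$$\frac{\mathcal S(\mathcal A)}{384}\le\liminf_{T\to\infty}\frac{\mathsf V_T}{\sqrt T}\le\sup_{T\ge1}\frac{\mathsf V_T}{\sqrt T}\le C\,\mathcal S(\mathcal A).$$
*In particular, $\mathsf V_T=O(\sqrt T)$ if and only if $\mathcal S(\mathcal A)<\infty$.*

**Proof.** By (1), $\sqrt{\Lambda_\delta}$ increases to $\mathcal S(\mathcal A)$ as $\delta\downarrow0$. This gives the upper bound. Since $\Lambda_\delta$ is nonincreasing in $\delta$,
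$$\Phi_T\ge\min\{\delta T,\sqrt{T\Lambda_\delta}\}\qquad\text{for every }\delta>0.\tag{8}$$
Let $T\to\infty$ and then $\delta\downarrow0$. ∎

The second consequence is an entropy integral that needs neither linear rewards nor a Hilbert space. Let $\mathcal N(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\mathcal A$. The proof is in Appendix B.3.

**Corollary 2 (Entropy integral).** *For smooth rewards on any compact metric space,*
$$\mathsf V_T\le C\inf_{0<\delta\le D}\Big\{\delta T+\sqrt T\int_\delta^D\sqrt{\mathcal N(\varepsilon)}\,d\varepsilon\Big\}.$$

Finally, we compute the rates for the metrics of fractional Brownian fields and for the Euclidean metric. These satisfy Assumption 1 by [21]. The proof is in Appendix B.4.

**Proposition 3 (Cubes).** *Let $\mathcal A=[0,1]^d$ and $\rho(a,b)=\|a-b\|_2^\alpha$, with $0<\alpha\le1$. For $T\ge2$, up to constants depending on $d$ and $\alpha$,*
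$$\mathsf V_T\asymp\begin{cases}\sqrt T,&d<2\alpha,\\ \sqrt T\,\log T,&d=1,\ \alpha=1/2,\\ \sqrt{T\log T},&d=2,\ \alpha=1,\\ T^{1-\alpha/d},&d>2\alpha.\end{cases}$$

Both middle cases have $\mathcal N(\varepsilon)\asymp\varepsilon^{-2}$. Hence no bound that depends only on the order of the covering numbers can be tight on every space. The entropy integral is tight for the Brownian interval and loses a factor $\sqrt{\log T}$ on the square.

## 6 Conclusion

For smooth rewards with two evaluations per realization, the network cost determines the optimal regret on every compact Hilbertian action space and at every horizon. It identifies when regret $O(\sqrt T)$ is possible, and it separates spaces that metric entropy cannot distinguish.

The result concerns statistical complexity. The constant $C$ is large, the Bayesian policy needs posterior moments, and the prior-free policy comes from a minimax theorem. We leave open whether an efficient prior-free policy attains the same bound. We also do not know whether the characterization extends to adversarial rewards, or what replaces it with more than two evaluations.

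## Appendix A. Additional lemmata

We use Kirszbraun's theorem [17] in its Hilbert space form: a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to a 1-Lipschitz map on the whole space. Call a process *simple* if it is defined on a finite probability space. The duality below is analogous to the one in [16].

**Lemma 1.** *Let $S\subseteq\mathcal A$ be finite, with $|S|\ge2$.*

*(a) There is a simple process $g$ on $S$ with $\operatorname{osc}g=1$ and $\mathbb E(g(a)-g(b))^2\le\rho(a,b)^2/\Lambda(S)$.*

*(b) $\Lambda(S)$ is the maximum of $\mathbb E(\operatorname{osc}X)^2$ over admissible $X$. The maximum is attained by a simple process, and (1) holds.*

*(c) A simple admissible process on a subset of $\mathcal A$ extends to one on $\mathcal A$. Hence $\Lambda$ is monotone under inclusion.*

*(d) If $S$ is $\delta$-separated, then $\Lambda(S)\ge|S|\delta^2/2$. Also, $\Lambda(S)\ge\operatorname{diam}(S)^2$.*

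**Proof.** Let $\mathcal K$ be the convex hull of the vectors $\big((g(a)-g(b))^2/\rho(a,b)^2\big)_{\{a,b\}}$ over functions with $\operatorname{osc}g=1$. This set is compact. Normalize the weights $\kappa_{ab}\rho(a,b)^2$ to a probability vector $q$. The minimax theorem gives
$$\frac1{\Lambda(S)}=\max_q\min_{x\in\mathcal K}\langle q,x\rangle=\min_{x\in\mathcal K}\max_{\{a,b\}}x_{ab}.$$
A minimizer is a finite convex combination, which proves (a).

For admissible $X$ and an optimal network, $\mathbb E(\operatorname{osc}X)^2\le\mathbb E\,\mathcal E(X,X)\le\Lambda(S)$. The process $\sqrt{\Lambda(S)}\,g$ attains equality and has constant oscillation. This proves (b).

A simple admissible process is a 1-Lipschitz map into a finite-dimensional $L^2$ space, so Kirszbraun's theorem gives (c).

For (d), apply (b) to $X=\delta\sqrt{|S|/2}\;\mathbf 1_I$ with $I$ uniform on $S$, and to the functions $X=\rho(a,\cdot)$. ∎

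**Lemma 2 (Median of means).** *If 65 independent variables have mean $m$ and variance at most $s^2$, their median $Y$ satisfies $\|Y-m\|_{64}\le Cs$.*

**Proof.** If $|Y-m|>t$, at least 33 of the variables deviate from $m$ by more than $t$. By Chebyshev's inequality, this has probability at most $2^{65}(s/t)^{66}$. Integrate the tail. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

If $V$ is a singleton, take a one-vertex tree. Otherwise, all balls below are taken within $V$.

**A measure that localizes the cost.** Define $\mu(a)=4\sum_b\kappa_{ab}\rho(a,b)^2$, so that $\mu(V)=8\Lambda(V)$. If an admissible process $X$ on $V$ vanishes outside a set $U$, then
$$\mathbb E(\operatorname{osc}X)^2\le\mathbb E\,\mathcal E(X,X)\le\mu(U)/4.$$
This has two consequences:
$$\mu(B(a,s))\ge s^2\quad(0<s\le\operatorname{diam}V),\qquad\Lambda(B(a,s))\le\mu(B(a,2s))\quad(s>0).\tag{9}$$

For the first, take $X=(s/2-\rho(a,\cdot))_+$, whose oscillation is $s/2$. For the second, take a simple extremal process on $B(a,s)$, subtract its value at $a$, and set it to zero outside $B(a,2s)$. It is admissible where defined, and Lemma 1(c) extends it to $V$.

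**The tree.** The distinction between doubling and non-doubling balls below follows an idea of David and Mattila [15].

Let $r=1/100$, $\beta=r^{-7}$ and $\varepsilon_k=r^k\operatorname{diam}V$. Use the levels $k=0,\dots,K$, where $10\varepsilon_K$ is smaller than every nonzero distance in $V$.

At level $k$, scan the points in decreasing order of $\mu(B(a,\varepsilon_k))$. Accept a point as a center if it is farther than $4\varepsilon_k$ from all earlier centers. Every $a\in V$ then has a *dominating* center $z$, meaning that
$$\rho(a,z)\le4\varepsilon_k\qquad\text{and}\qquad\mu(B(z,\varepsilon_k))\ge\mu(B(a,\varepsilon_k)).$$
The centers at level $k$ are the vertices of that level. Level $0$ has one vertex, and level $K$ consists of all points of $V$.

For a vertex $v$ with center $z_v$ and scale $\varepsilon_v$, put
$$m_v=\mu(B(z_v,\varepsilon_v))\ge\varepsilon_v^2,\qquad B_v=B(z_v,10\varepsilon_v).$$
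Call $v$ *regular* if $\mu(B_v)\le\beta m_v$. All vertices of level $K$ are regular.

The parent of a vertex $y$ of level $k+1$ is the regular vertex of level $k$ whose center is within $2\varepsilon_k$ of $z_y$, if one exists. There is at most one such vertex. If there is none, the parent is a level-$k$ center that dominates $z_y$. Delete the vertices that have no descendant at level $K$. The resulting tree has three properties.

- **(T1)** The centers of all descendants of $v$ lie within $5\varepsilon_v$ of $z_v$, and $B_v\subseteq B_{p(v)}$.
- **(T2)** If $v$ is regular, then $B(z_v,\varepsilon_v)\subseteq Q_v$, so $m_v\le\mu(Q_v)$. Indeed, for a point of this ball, its ancestor one level below $v$ is centered within $(1+5r)\varepsilon_v\le2\varepsilon_v$ of $z_v$.
- **(T3)** If $y$ and $x=p(y)$ are both irregular, then $m_x\ge\beta m_y$. Indeed, $x$ was chosen by domination, so $m_x\ge\mu(B(z_y,\varepsilon_x))\ge\mu(B_y)$.

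**The measures.** Let $\nu_v$ minimize $\|\nu-\mathbf 1_o\|_*^2$ over probability measures on $B_v$, and let $\tau_v$ be the minimum. Since $|\nu(g)-g(o)|\le\operatorname{osc}g$, we have $\tau_v\le1$.

Property (i) holds because $B_{\rm root}=V$ and $B_a=\{a\}$ at a leaf. If $u$ is an ancestor of $v$, then $\nu_v$ belongs to the convex set onto which $\nu_u$ is the projection of $\mathbf 1_o$. The projection inequality gives (ii).

**Neighbors in a cut have comparable scales.** Fix $t$ and let $\mathcal V=\{v:\tau_{p(v)}<t\le\tau_v\}$. The cells of its vertices are disjoint. We claim that
$$u,v\in\mathcal V,\quad B(z_u,7\varepsilon_u)\cap B(z_v,7\varepsilon_v)\ne\emptyset\quad\Longrightarrow\quad|\operatorname{level}(u)-\operatorname{level}(v)|\le1.\tag{10}$$
Suppose that $u$ were at least two levels deeper than $v$. Then $B_{p(u)}$ would lie within $(7+7r^2+14r)\varepsilon_v<10\varepsilon_v$ of $z_v$. Thus $B_{p(u)}\subseteq B_v$ and $\tau_{p(u)}\ge\tau_v\ge t$, a contradiction.

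By (10), each point belongs to at most two of the balls $B(z_v,\varepsilon_v)$ with $v\in\mathcal V$. Therefore $\sum_{v\in\mathcal V}\varepsilon_v^2\le2\mu(V)$. Both $Q_v$ and $\operatorname{supp}\nu_{p(v)}$ lie in $B_{p(v)}$, whose diameter is at most $2000\varepsilon_v$. This bounds the distance terms in (iii). It remains to prove that $\sum_{v\in\mathcal V}\Lambda(Q_v)\le C\mu(V)$.

**The cost of one cell.** For a regular vertex $y$, (9), (T1) and (T2) give
$$\Lambda(Q_y)+\varepsilon_y^2\le(\beta+1)\,\mu(Q_y).\tag{11}$$

For $v\in\mathcal V$, descend from $v$ along every path until the first regular vertex, possibly $v$ itself. Let $\mathcal Y_v$ be the set of these regular vertices, and $\mathcal X_v$ the set of irregular vertices passed on the way. The cells of $\mathcal Y_v$ partition $Q_v$. We claim that
$$\Lambda(Q_v)\le C\mu(Q_v)+C\sum_{x\in\mathcal X_v}\varepsilon_x\sqrt{m_x}.\tag{12}$$

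If $v$ is regular, this is (11). Otherwise, extend a simple extremal process $X$ from $Q_v$ to $V$. Put $d_x=X_{z_x}-X_{z_{p(x)}}$, so that $\mathbb E d_x^2\le C\varepsilon_x^2$, and put $\omega_x=\sqrt{m_x}/\varepsilon_x\ge1$.

By (T3), $\omega_x$ at least doubles with each upward step within $\mathcal X_v$. Hence $\sum1/\omega_x\le2$ along any path in $\mathcal X_v$. Telescoping from $a\in Q_v$ to $z_v$ and applying Cauchy–Schwarz gives
$$\max_{a\in Q_v}(X_a-X_{z_v})^2\le3\sum_{y\in\mathcal Y_v}\Big[(\operatorname{osc}_{Q_y}X)^2+d_y^2\Big]+6\sum_{x\in\mathcal X_v}\omega_xd_x^2 .$$
Taking expectations and using (11) proves (12).

**Summing over irregular vertices.** Let $\mathcal X=\bigcup_{v\in\mathcal V}\mathcal X_v$. For $x\in\mathcal X$, define
$$\psi_x(b)=\big(2-\rho(b,z_x)/\varepsilon_x\big)_+,\qquad M_x=\mu(\psi_x)\ge m_x\ge\varepsilon_x^2 .$$
Then
$$\sum_{x\in\mathcal X}\varepsilon_x\sqrt{m_x}\le\sum_{b\in V}\mu(b)\sum_{x\in\mathcal X}\frac{\psi_x(b)\,\varepsilon_x}{\sqrt{M_x}}.\tag{13}$$
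We show that the inner sum is bounded by a constant.

Fix $b$. At most one vertex per level has $\psi_x(b)>0$. Let $x'$ be the deepest such vertex in $\mathcal X$, and consider such a vertex $x\in\mathcal X$ lying $n$ levels higher. If $n\le1$, its term is at most $2$.

Suppose $n\ge2$, and set $j=\lfloor n/2\rfloor$. Say $x\in\mathcal X_v$ and $x'\in\mathcal X_{v'}$. By (T1), $b$ lies in both $B(z_v,7\varepsilon_v)$ and $B(z_{v'},7\varepsilon_{v'})$. By (10), $v'$ is at most one level deeper than $x$. So the ancestor $y$ of $x'$ at level $\operatorname{level}(x)+j$ belongs to $\mathcal X_{v'}$. By (T3),
$$m_y\ge\beta^{n-j}m_{x'}\ge\beta^{n/2}r^{2n}\varepsilon_x^2 .$$
The ball $B(z_y,\varepsilon_y)$ lies within $8r^j\varepsilon_x$ of $b$. There are two cases.

- If $\psi_x(b)\le9r^j$, the term of $x$ is at most $9r^j$.
- Otherwise $\psi_x\ge r^j\ge r^{n/2}$ on that ball. Then $M_x\ge r^{n/2}m_y\ge r^{-n}\varepsilon_x^2$, and the term is at most $2r^{n/2}$.

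These bounds are summable over $n$, so (13) is at most $C\mu(V)$. Summing (12) over $\mathcal V$ completes the proof of (iii). ∎

### B.2 Proof of Proposition 2

The initial task and its iterated repairs form a deterministic countable tree of *potential tasks*. Draw the data of all of them in advance, independently given $\Theta$. Running a task reveals its data.

By (2), (R2) and Lemma 2, a link of rank $i$ in a task $J$ satisfies
$$\|\xi_v\|_{64|\Theta}\le CM^{-1/2}\,2^{-i/2}\sigma_J.\tag{14}$$

**Flags are rare.** Condition on the history at the moment $J$ starts. Its data are fresh, so the bound (14) still holds. As this task and later ones are completed, $\mathbb E[\xi_v^{64}\mid H]$ is a nonnegative martingale.

By Jensen's inequality, flagging $v$ forces this martingale above $(2^{-i/4}\sigma_J/20)^{64}$. Write $P_J=\mathbb P(J\text{ is run})$. The maximal inequality for nonnegative martingales gives
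$$P_{J_v}\le\gamma^2\,2^{-16i}P_J,\tag{15}$$
where $\gamma\to0$ as $M\to\infty$. This covers flags raised at any later time, including those caused by the data of other tasks.

**Termination and part (iii).** By (R1) and (15), for $M$ large enough,
$$\sum_v\sqrt{P_{J_v}}\,\frac{w_{J_v}}{\sigma_{J_v}^2}\le\sqrt{P_J}\,\frac{w_J}{\sigma_J^2}\sum_{i\ge0}\gamma2^{-8i}\cdot C_02^i\cdot16^{i+1}\le\frac12\sqrt{P_J}\,\frac{w_J}{\sigma_J^2}.$$
Lemma 1(d) gives $w_{J_0}\le2\Lambda(S)$. Summing over the generations of potential tasks,
$$\sum_J\sqrt{P_J}\,\frac{w_J}{\sigma_J^2}\le\frac{4\Lambda(S)}{\eta^2}.\tag{16}$$

A task with $w_J>0$ has $w_J/\sigma_J^2\ge1$. By (16), only finitely many such tasks are run, almost surely. Each has finitely many repairs, and tasks with $w_J=0$ have none. Hence the algorithm stops.

A task makes at most $Cw_J/\sigma_J^2$ plays. Its actions are drawn independently of $\Theta$ and of the event that it is run. By Cauchy–Schwarz, each potential play contributes at most $\sqrt{P_J}\max_a\|\Delta(a,\Theta)\|_2$ in expectation. Now (16) proves (iii).

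**Part (i).** All choices in step 5 are determined by the final history $H$. The links used within a task $J$ are unflagged and have distinct ranks. Their total error therefore has conditional $L^4$ norm at most
$$\frac{\sigma_J}{20}\sum_{i\ge0}2^{-i/4}\le\frac{\sigma_J}2 .$$
The estimate at $a$ uses a single sequence of successive repairs, along which $\sigma_J$ decreases by a factor of at least four each time. Minkowski's inequality gives $\|e(a)\|_{4|H}\le\eta$.

**Part (ii).** Fix $a$. Whichever flags are raised,
$$|e(a)|\le\sum_{J\ni a}\ \sum_{i\ge0}\ \max\big\{|\xi_v|:v\text{ has rank }i\text{ and lies on the path to }a\text{ in }J\big\},$$
where the outer sum is over all potential tasks whose action set contains $a$.

By (R1) and (14), for $M$ large enough, the $L^4$ norm given $\Theta$ of the contribution of $J$ is at most
$$CM^{-1/2}\sigma_J\sum_{i\ge0}2^{i/4}2^{-i/2}\le\sigma_J/2.$$
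The accuracies of the repairs of $J$ that contain $a$ sum to at most $\sigma_J\sum_i2^i4^{-i-1}=\sigma_J/2$. Hence $\sum_{J\ni a}\sigma_J\le2\eta$, which proves (ii). ∎

### B.3 Proof of Corollary 2

If $\delta>D/4$, use $\mathsf V_T\le DT$. Otherwise let $\varepsilon_k=2^{-k}D$, and let $n\ge1$ be the largest integer with $\varepsilon_{n+1}\ge\delta$.

Choose nested sets $S_0\subseteq\dots\subseteq S_n$, where $S_0$ is a singleton and $S_k$ is maximal $\varepsilon_k$-separated for $k\ge1$. Join each point of $S_k$ to a nearest point of $S_{k-1}$. Let $\pi_k(a)$ be the level-$k$ ancestor of $a\in S_n$. With orthonormal vectors $e_{k,s}$, define
$$\phi(a)=8\sum_{k=1}^n\varepsilon_k\,e_{k,\pi_k(a)} .$$
If the ancestors of $a$ and $b$ first differ at level $k$, then
$$\rho(a,b)\le8\varepsilon_k\le\|\phi(a)-\phi(b)\|\le16\varepsilon_k .$$
So the rewards on $S_n$ are smooth for the Hilbertian metric induced by $\phi$.

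For a process $X$ that is admissible for this metric, the classical chaining estimate [18] gives
$$\|\operatorname{osc}X\|_2\le2\sum_{k=1}^n\Big\|\max_{s\in S_k}|X_s-X_{\pi_{k-1}(s)}|\Big\|_2\le32\sum_{k=1}^n\varepsilon_k\sqrt{|S_k|}\le64\int_\delta^D\sqrt{\mathcal N(\varepsilon)}\,d\varepsilon .$$
Apply Lemma 1(b) and Theorem 1 to $\phi(S_n)$. Restricting play to $S_n$ adds at most $\varepsilon_nT\le4\delta T$ to the regret. ∎

### B.4 Proof of Proposition 3

Here $\mathcal N(\varepsilon)\asymp\varepsilon^{-d/\alpha}$, so Corollary 2 gives every upper bound except the one for the square. It suffices to prove the lower bounds for large $T$.

If $d<2\alpha$, use (8) with a constant $\delta$. If $d>2\alpha$, use (8) and Lemma 1(d) with $\delta=T^{-\alpha/d}$.

**The Brownian interval.** Let $S=\{j2^{-n}:0\le j\le2^n\}$, which is $2^{-n/2}$-separated. Let $U$ be uniform on $S$, and put
$$X_x=\sum_{k=1}^n\big(1-2^k|x-U|\big)_+ .$$
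Then $\operatorname{osc}X=n$. At a given point of $S$, the $k$-th term is nonzero with probability at most $2^{1-k}$. Therefore
$$\|X_x-X_y\|_2\le2\sum_{k\ge1}2^{-k/2}\min\{1,2^k|x-y|\}\le C|x-y|^{1/2}.$$
By Lemma 1(b), $\Lambda_\delta\ge\log^2(1/\delta)/C$ for small $\delta$. Use (8) with $\delta=T^{-1/4}$.

**The square.** Write $Q=[0,1]^2$. It suffices to show that $\Lambda_\delta\asymp\log(1/\delta)$ for $\delta\le1/4$. The claim then follows from Theorem 1 with $\delta=T^{-1/2}$ and from (8) with $\delta=T^{-1/4}$.

For the lower bound, let $S$ be a maximal $\delta$-separated set containing the corners. Let $U$ be uniform on $Q$, let $\lambda=\log(1/(2\delta))$, and put
$$X_x=\log_+\frac1{2\max\{\|x-U\|,\delta\}} .$$
Then $\operatorname{osc}_SX=\lambda$ and $\mathbb E\|\nabla X_x\|^2\le2\pi\lambda$ for every $x$. Integrating along segments shows that $X/\sqrt{2\pi\lambda}$ is admissible. Hence $\Lambda(S)\ge\lambda/(2\pi)$.

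For the upper bound, let $S$ be $\delta$-separated, and extend a simple extremal process $X$ from $S$ to $Q$. Its paths are Lipschitz, and $\mathbb E\|\nabla X_z\|^2\le2$ for almost every $z$. Let $\bar X_s$ be the average of $X$ over $Q\cap B(s,\delta)$. Then
$$\mathbb E\max_{s\in S}(X_s-\bar X_s)^2\le|S|\delta^2\le C .$$

The potential estimate on a convex domain [22, Lemma 7.16] states that, for almost every $x\in Q$,
$$\Big|X_x-\int_QX\Big|\le C\int_Q\frac{\|\nabla X_z\|}{\|x-z\|}\,dz .$$
Average over $x\in Q\cap B(s,\delta)$ and apply Cauchy–Schwarz. For all $s\in S$,
$$\Big|\bar X_s-\int_QX\Big|\le C\int_Q\frac{\|\nabla X_z\|}{\max\{\|s-z\|,\delta\}}\,dz\le C\sqrt{\log(1/\delta)}\;\|\nabla X\|_{L^2(Q)} .$$
Hence $\Lambda(S)=\mathbb E(\operatorname{osc}_SX)^2\le C\log(1/\delta)$. ∎
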